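# Distributed Log-Concave Maximum Likelihood Estimation Over Noisy Links: Exact Consensus and Bounds on the Convergence Exponent

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how fast a connected sensor network can agree on a maximum likelihood estimator (MLE) over noisy, power-limited links. The local likelihoods need only be positive and log-concave, with a unique global maximizer. We give a single-hop algorithm that uses a preselected spanning tree and unrestricted local computation. Under zero-mean uncorrelated link noise of bounded variance, it converges to the exact MLE almost surely and in mean square. If these moment conditions hold conditionally on the past, the log-likelihood gap eventually decays geometrically at every signal-to-noise ratio (SNR), with an exponent that does not depend on the likelihoods. We also prove a converse for all algorithms over Gaussian links. For such links, with parameter dimension, SNR and maximum degree fixed, the best worst-case exponent on a network of diameter $D$ is $\Theta(\ln(1+D)/D)$. This order does not improve when the joint negative log-likelihood is smooth and well conditioned.**

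***Index Terms*—Distributed estimation, convex optimization, interactive coding, wireless sensor networks (WSNs).**

## I. Introduction

A WSN without a fusion center must compute its estimates from messages exchanged between neighbors, and these messages are corrupted by noise. Schizas, Ribeiro and Giannakis [1] treated this problem with the alternating-direction method of multipliers. For log-concave likelihoods and ideal links, they proved convergence to the MLE [1, Prop. 2]. Their theorem for noisy links concerns the best linear unbiased estimator (BLUE), and gives convergence of the mean with bounded error covariance [1, Prop. 4]. It does not make the error vanish, and the states it transmits generally grow with time.

Later work removed the error floor by averaging the noise, first for consensus averaging [2], [3] and then for convex optimization [4]. For smooth strongly convex costs, rates $O(k^{-1/2})$ and $O(k^{-1+\epsilon})$ after $k$ iterations appear in [5] and [6], respectively. Coding gives geometric rates for linear tasks, including averaging [7], [8] and linear state estimation, whose optimal exponent is known to first order at high SNR [9].

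For general convex costs, the closest results count bits on noiseless links, following [10]. The protocol of [11] requires smoothness and strong convexity, and its cost grows with the condition number. Continuing the study in [12], Ghadiri *et al.* [13, Thm. 1.13] minimize a sum of $J$ Lipschitz convex functions of $p$ variables with $\tilde O(Jp^2\log(1/\epsilon))$ bits on a shared blackboard. Relaying that blackboard with the code of [14] would yield geometric convergence. Every bit would then cross every link of a spanning tree, so the resulting guarantee has an exponent of order at most $1/J$.

This paper strengthens both results of [1] and determines the order of the best exponent.

1. Under the noise hypothesis of [1] and a peak power limit, we obtain exact convergence for all positive log-concave likelihoods with a unique MLE. The likelihood gap is eventually $\exp(-\Omega(k/\ln^2k))$.
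2. Under martingale-difference noise of bounded conditional variance, the gap is eventually at most $e^{-\gamma k}$. For fixed $p$ and SNR, $\gamma$ has order $\ln H/H$, where $H$ has order $D+\ln J$. In place of $1/J$, this gives $\ln J/\sqrt J$ on square grids and $\ln\ln J/\ln J$ on bounded-degree expanders.
3. Over Gaussian links, with $p$, SNR and maximum degree fixed, no algorithm has a worst-case exponent of larger order.

Several tools are borrowed. Recovering a sum from residues goes back to [15], and quantizing relative to the current search region appears in [12]. Our error correction is the scheme of [14], based on tree codes [16]. The nearest antecedent of our converse is the round–communication trade-off for low-dimensional linear programs in [17]. Our proof uses density-restoring partitions [18], which were applied to pointer chasing in [19]. The new steps are a refinement procedure whose cost is independent of both the conditioning and the accuracy already reached, and a matching converse for smooth costs over an unbounded horizon.

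Section II states the problem. Section III builds an estimator for error-free one-bit links, and Section IV makes it robust to noise. Section V gives the converse, and Section VI concludes.

## II. Preliminaries and Problem Statement

There are $J\ge2$ sensors on an undirected graph with diameter $D$ and maximum degree $\Delta$. Put
$$H:=D+1+\lceil\log_2J\rceil .$$
Sensor $j$ holds an observation $x_j$, and it alone knows the pdf $p_j(x_j;s)$, where $s\in\mathbb R^p$. The observations are regarded as fixed. Define
$$f_j(s):=-\ln p_j(x_j;s),\qquad F:=\sum_{j=1}^Jf_j .$$
We assume the following.

**(a1)** The graph is connected.

**(a2)** Each $f_j$ is finite and convex on $\mathbb R^p$, and $F$ has a unique minimizer $\hat s$.

In slot $k$, sensor $j$ sends $t_j^i(k)\in\mathbb R^p$ to neighbor $i$, which receives
$$r_i^j(k)=t_j^i(k)+\eta_i^j(k),\qquad \|t_j^i(k)\|^2\le P. \tag{1}$$
This is the link model of [1] with a power limit added. We consider two noise hypotheses.

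**(n1)** On each link, the noise has zero mean and covariance at most $\sigma^2I$, and is uncorrelated across time.

**(n2)** Conditionally on everything before slot $k$, each $\eta_i^j(k)$ has zero mean and covariance at most $\sigma^2I$.

Hypothesis (n1) contains the noise model of [1]. Hypothesis (n2) includes independent Gaussian or uniform noise. The SNR is $\nu:=P/\sigma^2>0$.

An *algorithm* is any measurable, possibly randomized, rule that computes each sensor's transmissions and estimate $s_j(k)$ from its own likelihood and the signals it has received. The rule may depend on the graph, $p$, $P$ and $\sigma$. We measure performance by
$$\mathrm{gap}(k):=\max_j\,[F(s_j(k))-F(\hat s)],\qquad \mathrm{mse}(k):=\max_j\mathbb E\|s_j(k)-\hat s\|^2 .$$
The closed Euclidean unit ball is denoted by $\mathbb B$.

*Remark 1:* As in [1], the sensors are synchronized and the links do not interfere. Where [1] preselects bridge sensors, we preselect a spanning tree. We count time slots and do not restrict local computation or memory. No Lipschitz constant, curvature bound or bound on $\|\hat s\|$ has to be known.

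## III. Distributed MLE With One-Bit Links

In this section, a *round* carries one error-free bit in each direction of each edge. All schedules are independent of the data, and all implied constants are absolute.

### A. In-Network Sums

We split each sensor into virtual nodes of degree at most three. This will keep the maximum degree out of the cost of error correction.

*Lemma 1:* Under (a1), there is a rooted tree $\mathcal T$ with at most two children per node and with $J$ leaves, all at depth $H$, whose nodes are hosted by sensors. Sensor $j$ hosts leaf $j$ and its parent. Edges between different hosts use distinct links of the WSN. On $\mathcal T$, all leaves can compute:

(a) $M$ sums modulo $2^w$, each with one term per leaf, in $O(H+Mw)$ rounds;

(b) common upper approximations, within a factor $1+\xi$, of $M$ sums with one term in $[\xi/J,1/\xi]$ per leaf, in $O(H+M\ln(H/\xi))$ rounds, for any $0<\xi\le1/2$.

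*Proof:* See Appendix A.

### B. Evaluating the Likelihood

Near the MLE, the local costs may vary much more than their sum, so transmitting their values would require ever longer words. To avoid this, the sensors share coordinates adapted to a sublevel set of $F$.

*Definition 1:* A *frame* consists of a center $c$, an invertible matrix $A$, a level $\tau$ and a scale $\delta>0$. Its normalized cost is
$$G(z):=[F(c+Az)-\tau]/\delta ,$$
with minimum $G^*$ at $z^*$. For $\rho\ge1$, the frame is *$\rho$-valid* if
$$\mathbb B\subseteq\{G\le0\}\subseteq\rho\mathbb B,\qquad -1\le G^*\le-\tfrac12. \tag{2}$$

The center of a valid frame satisfies $F(c)-F(\hat s)\le\delta$.

Each local cost is a supporting affine function plus a nonnegative remainder. In a valid frame the affine parts have a bounded sum, which can be recovered from residues. The remainders cannot cancel, so they can be clipped and added to relative accuracy.

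*Lemma 2:* Suppose the leaves share a $\rho$-valid frame, $M$ points of $\rho\mathbb B$, and $\varepsilon\in(0,1]$. In
$$O\big(H+p\ln(pJ\rho/\varepsilon)+M\ln(H\rho/\varepsilon)\big) \tag{3}$$
rounds, they can obtain common values $\hat G(z)$ at these points such that
$$\hat G(z)\ge\min\{G(z),1\},\qquad \hat G(z)\le G(z)+\varepsilon\ \text{ whenever }G(z)\le1. \tag{4}$$

*Proof:* See Appendix B.

The cost (3) involves neither $\delta$ nor $A$ nor the functions $f_j$.

### C. Refining the Frame

*Lemma 3:* Suppose the leaves share a $\rho$-valid frame of scale $\delta$.

(a) For $0<\theta\le1/2$, one use of Lemma 2 with $\varepsilon=\theta/16$ and $M\le(48\rho/\theta)^p$ yields a common $4p$-valid frame of scale $\theta\delta$.

(b) If $\rho\le4p^2$, then $(2p)^{O(1)}H$ rounds yield a common $4p^2$-valid frame of scale $\delta/2$.

*Proof:* See Appendix C.

Part (b) keeps the dependence on $p$ polynomial. Part (a) exploits the delay of a large network: $\sqrt H$ pipelined evaluations cost no more, in order, than one.

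## IV. Noise-Robust Distributed MLE

### A. Communication Errors

A bit is sent by repeating $\pm\sqrt P$ in the first coordinate for $n$ slots, and is detected from the sign of the received sum. Residual errors are repaired by the scheme of [14]. We prove the version needed here, because our errors need not be independent.

*Lemma 4:* There is an absolute integer $b_0$ such that $\lfloor T/2\rfloor$ rounds of any deterministic protocol on $\mathcal T$ can be simulated in $b_0nT$ slots of (1). Every sensor obtains the correct output of its leaf, except with probability at most

(a) $32b_0J/(n\nu)$ under (n1);

(b) $J(H+1)2^{-T}$ under (n2), provided $n\ge n_0:=\lceil48^{16}b_0/\nu\rceil$.

*Proof:* See Appendix D.

### B. Convergence Analysis

Call the network *large* if $H\ge(192p)^{4p}$. The algorithm runs in epochs of doubling length, with repetition lengths $n_m$.

---

**Algorithm 1: Coded distributed MLE**

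Initialize all estimates to zero.

**for** $m=1,2,\dots$, in slots $2^m\le k<2^{m+1}$, **do**

Simulate steps 1–3 through Lemma 4, with $n=n_m$ and $T=T_m:=\lfloor2^m/(b_0n_m)\rfloor$.

1. Set $(c,A,\tau,\delta)=(0,I,m,3m/2)$.
2. Apply Lemma 3(a) with $\rho=m^2$ and $\theta=1/2$.
3. Until time runs out, repeat Lemma 3(a) with $\rho=4p$ and $\theta=H^{-1/(4p)}$ if the network is large, and Lemma 3(b) otherwise.

Each sensor projects its last computed center onto $\sqrt m\,\mathbb B$ and uses the result as $s_j(k)$ throughout the next epoch.

**end for**

---

If a frame is invalid or incoming bits are meaningless, nodes keep to the schedule and use fixed defaults for undefined operations.

*Proposition 1:* There are absolute constants $c_0>0$ and $C_0\ge2$ for which the following holds. Assume (a1) and (a2), and let
$$\gamma_0:=\begin{cases}\dfrac{c_0\ln H}{p\,(D+p\ln J)}&\text{if the network is large},\\[3mm] \dfrac{c_0\ln H}{p^{C_0}H}&\text{otherwise}.\end{cases} \tag{5}$$

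(a) Under (n1), with $n_m=m^2$, every $s_j(k)$ converges to $\hat s$ almost surely and in mean square. Almost surely, for all large $k$,
$$\mathrm{gap}(k)\le\exp(-\gamma_0k/\ln^2k).$$

(b) Under (n2), with $n_m=n_0$, both modes of convergence hold as well. Almost surely, for all large $k$,
$$\mathrm{gap}(k)\le e^{-\gamma k},\qquad \gamma:=\min\{1,\nu\}\,\gamma_0 .$$
If also $F(s)-F(\hat s)\ge\mu\|s-\hat s\|^2$ near $\hat s$ for some $\mu>0$, then $\mathrm{mse}(k)\le e^{-\gamma k}$ for all large $k$.

*Proof:* See Appendix E.

Since $D+p\ln J\le pH$, every connected network has $\gamma_0\ge c_0\ln H/(p^{C_0}H)$. The likelihoods affect when the bounds begin to hold, but not their exponents.

### C. Example: Linear Models

The proof uses only (a2), so it covers the BLUE through the costs $f_j(s)=\|\Sigma_j^{-1/2}(x_j-\Phi_js)\|^2$. Here $\Sigma_j$ is the observation covariance, and the stacked regression matrices $\Phi_j$ have full column rank. Under the noise hypothesis of [1, Prop. 4], bounded covariance thus improves to vanishing mean-square error at bounded power. Under (n2), the decay is geometric with an exponent independent of the condition number.

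The same conclusions hold for Laplacian observation noise, where $f_j(s)=\|x_j-\Phi_js\|_1$, provided the MLE is unique. In that case $F$ is piecewise linear, so the growth condition in (b) holds.

## V. Optimality of the Exponent

In this section, the noise vectors are independent $\mathcal N(0,\sigma^2I)$. Call an instance *regular* if two of its local costs are $\tfrac12$-strongly convex with $\tfrac32$-Lipschitz gradients and all the others are constant. Then $F$ has condition number at most 3.

*Proposition 2:* There is an absolute constant $C_1$ such that, for every connected network, every algorithm obeying (1), and every
$$\gamma>\frac{C_1}{D}\Big(1+\frac{\ln(1+\Delta D\nu)}{p}\Big), \tag{6}$$
there is a regular instance on which $\Pr\{\mathrm{gap}(k)\le e^{-\gamma k}\}$ does not tend to one.

*Proof:* See Appendix F.

Let $\gamma^*$ be the supremum of those $\gamma$ for which some algorithm, on every instance satisfying (a2), almost surely has $\mathrm{gap}(k)\le e^{-\gamma k}$ for all large $k$.

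*Corollary 1:* Consider connected networks with Gaussian links.

(a) With constants depending only on $p$, $\nu$ and $\Delta$,
$$\gamma^*=\Theta\big(\ln(1+D)/D\big).$$

(b) If $J\le D^\kappa$ and $D$ is sufficiently large in terms of $p$ and $\kappa$, then, with constants depending only on $\kappa$ and $\nu$,
$$\gamma^*=\Theta\big(\ln D/(pD)\big).$$

Both statements remain true if only regular instances are admitted.

*Proof:* In (a), $J\le(\Delta+1)^D$ gives $D+2\le H=O(D)$. In (b), the network is large, $p\ln J\le D$, $p\le\ln D$ and $\Delta\le D^\kappa$. Substitute these bounds into (5) and (6). ∎

*Remark 2:* On regular instances, the likelihood gap is comparable to the squared error. By Markov's inequality, the right side of (6) therefore also bounds the mean-square exponent, and Proposition 1(b) attains its order in both regimes of Corollary 1.

## VI. Concluding Remarks

Positive log-concave likelihoods with a unique MLE suffice for exact consensus over power-limited links with uncorrelated noise. Convergence is geometric under (n2). Over Gaussian links, its exponent has the optimal order in the regimes of Corollary 1.

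The guarantees are asymptotic, the constants have not been optimized, and Algorithm 1 requires far more computation than the recursions of [1]. We have not determined the optimal dependence on SNR, on $p$ in small networks, or on $J$ in dense networks of small diameter. We also do not know whether the logarithmic loss under (n1) is necessary.

## Appendix

### A. Proof of Lemma 1

Take a breadth-first spanning tree, and let $J_j$ be the number of sensors in the subtree of $j$. By Kraft's inequality, there is a binary tree with root $o_j$ that has one leaf at depth $\lceil\log_2(J_j/J_i)\rceil$ for each child $i$ of $j$, and one data leaf at depth $\max\{1,\lceil\log_2J_j\rceil\}$. Identify the leaf for child $i$ with $o_i$, and let $j$ host the other nodes.

Along a path from the root the logarithms telescope, so each data leaf has depth at most $\log_2J+D+1$. Extend it to depth $H$ by a path inside its sensor. The resulting tree has at most $J(H+1)$ nodes.

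(a) Send the words upward, least significant bit first. Each node adds its incoming streams with a delay of one round and resets its carry between words. The root streams the results downward.

(b) Put $\zeta=\xi/(6H)$ and $L=\lceil\log_2(H/\xi)\rceil$. Round the inputs up to integer powers of $1+\zeta$. Since $\ln J\le H$, such powers in $[\xi/J,2J/\xi]$ are described by their exponents in $O(L)$ bits.

Cut $\mathcal T$ at the depths divisible by $L$. Each piece has height at most $L$ and at most $2^L$ inputs $y$. It processes one sum in $O(L)$ rounds as follows.

1. Find $y_{\max}$ by streaming the exponents upward, offset to be nonnegative and most significant bit first. Send the result down.
2. Add the $O(L)$-bit integers $\lceil2^Ly/(\zeta y_{\max})\rceil$ exactly, as in (a).
3. Multiply by $\zeta y_{\max}2^{-L}$ and round up to a power of $1+\zeta$.

The ceilings contribute at most $\zeta y_{\max}$, so a piece overestimates its sum by a factor of at most $(1+\zeta)^2$. The total factor is at most $(1+\zeta)^{2H+1}\le e^{\xi/2}\le1+\xi$. In particular, all partial sums stay in the stated range.

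The pieces are edge-disjoint, so the $M$ sums can be pipelined through the $\lceil H/L\rceil$ layers. Including the final broadcast, this takes $O(H+ML)$ rounds. ∎

### B. Proof of Lemma 2

Leaf $j$ selects $g_j\in\partial f_j(c)$ and defines
$$\ell_j(z)=\frac{f_j(c)-\tau/J+g_j^TAz}{\delta},\qquad d_j(z)=\frac{f_j(c+Az)-f_j(c)-g_j^TAz}{\delta}\ge0 .$$
With $\ell=\sum_j\ell_j$ and $d=\sum_jd_j$, we have $G=\ell+d$. By (2), $\ell(0)=G(0)\in[-1,0]$ and $\ell\le0$ on $\mathbb B$. Hence $\|\nabla\ell\|\le1$, and $\ell\ge-1-\rho$ on $\rho\mathbb B$.

*Affine parts.* Let $K=\lceil4(p+1)J\rho/\varepsilon\rceil$. Each leaf multiplies the $p+1$ coefficients of $\ell_j$ by $K$ and rounds down. Each coefficient sum lies in $[-K-J,K]\subseteq[-2K,K]$, so it is determined by its residue modulo the least power of two exceeding $3K$. Lemma 1(a) therefore gives each coefficient of $\ell$ within $J/K$, and gives $\ell$ within $\varepsilon/4$ on $\rho\mathbb B$. Adding $\varepsilon/4$ produces $\hat\ell$ with $\ell\le\hat\ell\le\ell+\varepsilon/2$ there.

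*Remainders.* Let $\xi=\varepsilon/(2\rho+8)$. At each point, clip every $d_j$ to $[\xi/J,1/\xi]$ and apply Lemma 1(b). The result satisfies
$$\min\{d,1/\xi\}\le\hat d\le(1+\xi)(d+\xi).$$

Set $\hat G=\hat\ell+\hat d$. Since $\ell+1/\xi\ge1$, the first inequality of (4) holds. If $G\le1$, then $d\le\rho+2$, so $\hat d\le d+\xi(\rho+4)=d+\varepsilon/2$. This proves the second. Adding the two costs from Lemma 1 gives (3). ∎

### C. Proof of Lemma 3

Put $\theta=1/2$ in part (b). In both parts we find a level $h$ and an ellipsoid such that
$$\theta/2\le h-G^*\le\theta,\qquad z_0+A_0\mathbb B\subseteq \mathcal K:=\{G\le h\}\subseteq z_0+\rho'A_0\mathbb B. \tag{7}$$
Then $(c+Az_0,\,AA_0,\,\tau+\delta h,\,\theta\delta)$ is $\rho'$-valid. The first condition in (7) gives $h\le0$, hence $\mathcal K\subseteq\rho\mathbb B$. All leaves apply the same deterministic rules to the same values $\hat G$, so query points and frames need not be transmitted.

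**Part (a).** Let $Z\subseteq\rho\mathbb B$ be a fixed $\varepsilon$-net of $\rho\mathbb B$ with at most $(3\rho/\varepsilon)^p$ points, and evaluate $\hat G$ on $Z$. Convexity and (2) give
$$G\le G^*+\alpha\quad\text{on }(1-\alpha)z^*+\alpha\mathbb B,\qquad 0\le\alpha\le1. \tag{8}$$
For $\alpha=\varepsilon$ this ball meets $Z$, so $G^*\le\min_Z\hat G\le G^*+2\varepsilon$. Thus $h:=\min_Z\hat G+\theta/2$ satisfies the first condition in (7).

Let $Q=\mathrm{conv}\{z\in Z:\hat G(z)\le h\}$. By (4), $Q\subseteq\mathcal K$. We claim that
$$\mathcal K':=\tfrac12\mathcal K+\tfrac12(1-\theta/4)z^*\subseteq Q .$$
By convexity and (8) with $\alpha=\theta/4$, on the set $\mathcal K'+2\varepsilon\mathbb B$ we have
$$G\le\tfrac12h+\tfrac12(G^*+\theta/4)\le h-2\varepsilon .$$
In particular, this set lies in $\rho\mathbb B$. For $y\in\mathcal K'$ and a unit vector $u$, choose $z\in Z$ within $\varepsilon$ of $y+\varepsilon u$. Then $\|z-y\|\le2\varepsilon$, so $\hat G(z)\le h$, and also $u^Tz\ge u^Ty$. No hyperplane strictly separates $y$ from $Q$, which proves the claim.

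The set $Q$ is known to all leaves and has nonempty interior. John's theorem [20] provides $z_0,A_0$ with $z_0+A_0\mathbb B\subseteq Q\subseteq z_0+pA_0\mathbb B$. Since $z_0\in\mathcal K$,
$$\mathcal K-z_0\subseteq\mathcal K-\mathcal K=2(\mathcal K'-\mathcal K')\subseteq2(Q-Q)\subseteq4pA_0\mathbb B .$$
This is (7) with $\rho'=4p$.

**Part (b).** Take $\rho=4p^2$. We use the following results of [20, Secs. 4.3, 4.4 and 4.6]. Let a convex body in $\mathbb R^n$ be given with a rational ball inside it, a rational ball around it, and a weak membership oracle. For the oracle it suffices, given a point $y$ and a tolerance $\lambda>0$, to assert correctly either that $y$ is in the body or that $y+\lambda\mathbb B$ is not contained in it. Then deterministic algorithms, polynomial in $n$ and the encoding length of their input, find:

(i) a point of the body that minimizes a given linear function to a given accuracy;

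(ii) an ellipsoid in the body whose concentric dilation by $(n+1)\sqrt n$ contains the body.

In (i), the nearly feasible point of [20] is made feasible by a small contraction toward the center of the inner ball.

First apply (i) to
$$\mathcal E=\{(z,t):\|z\|\le\rho,\ G(z)\le t\le1/2\}.$$
This body contains the ball of radius $1/4$ about $(0,1/4)$ and lies within distance $\rho+1$ of the origin. Reject queries with $\|z\|>\rho$ or $t>1/2$. For the others, use Lemma 2 with $\varepsilon\le\lambda$. If $\hat G(z)\le t$, then $(z,t)\in\mathcal E$. Otherwise $(z,t-\varepsilon)\notin\mathcal E$. We obtain $(\hat z,\hat t)\in\mathcal E$ with $\hat t\le G^*+1/8$.

Set $h=\hat t+1/4$, so that $1/4\le h-G^*\le3/8$. On $\frac34\hat z+\frac14\mathbb B$ we have $G\le\frac34\hat t\le h$, so this is a known ball inside $\mathcal K$.

Next apply (ii) to $\mathcal K$. Reject queries outside $\rho\mathbb B$. For the others, use Lemma 2 with $\varepsilon\le\min\{1/8,\lambda/(16\rho)\}$. If $\hat G(z)\le h$, then $z\in\mathcal K$. Otherwise $G(z)>h-\varepsilon$, and convexity gives
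$$G\big(z+8\varepsilon(z-z^*)\big)>h-\varepsilon+8\varepsilon(1/4-\varepsilon)\ge h .$$
Thus $z+\lambda\mathbb B\not\subseteq\mathcal K$. We obtain (7) with $\rho'=(p+1)\sqrt p\le4p^2$.

The number of queries and all encoding lengths are polynomial in $p$. We may therefore fix the number of queries in advance and use a single $\varepsilon$ with $\ln(1/\varepsilon)$ polynomial in $p$. By (3), the total cost is $(2p)^{O(1)}H$ rounds. ∎

### D. Proof of Lemma 4

Schulman [16] proved that there is a causal encoder from four-letter sequences to sequences over a fixed finite alphabet with the following property. If two inputs of length $t$ first differ at position $t-l+1$, their encodings differ in at least $l/2$ of the last $l$ positions. Let $b_0$ bits represent one code symbol.

If minimum-distance decoding of an entire history first errs at position $t-l+1$, the triangle inequality shows that at least $l/4$ of the last $l$ symbols were corrupted. By Chebyshev's inequality, each symbol is corrupted with probability at most $q=b_0/(n\nu)$. Under (n2), this bound also holds conditionally on earlier steps. Edges inside a sensor are never corrupted.

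*The simulation.* Node $v$ keeps a list of length $L_v$, whose $i$th entry holds its outgoing bits for round $i$. At each of the $T$ steps, it decodes all earlier symbols from each neighbor and reconstructs the part of that neighbor's list addressed to it.

It calls its own list *consistent* if every reconstructed list has length at least $L_v-1$, and each of its entries is what the protocol prescribes from the preceding reconstructed entries. It then acts as follows.

- If its list is inconsistent, it deletes the last entry.
- Otherwise, if every reconstructed list has length at least $L_v$, it appends the prescribed next entry.
- Otherwise, it waits.

On each edge it then encodes one of the letters "append 0", "append 1", "delete" and "wait".

*A potential.* Let $a_v$ be the length of the longest prefix of the list that agrees with the noiseless execution, and put $\phi_v=2a_v-L_v$. Then $\phi_v\le a_v\le L_v$, and each step changes $\phi_v$ by at most one. We claim that if $v$ decodes all its neighbors correctly at step $t$, then
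$$\phi_v(t)\ge1+\min\{\phi_u(t-1):u=v\text{ or }u\text{ is adjacent to }v\}. \tag{9}$$
This is immediate if $\phi_v$ increases. The other cases follow, with all quantities taken before the step.

- *Deletion with $a_v=L_v$.* A correct list is inconsistent only if some neighbor has $a_u\le L_v-2$. Then $\phi_u\le\phi_v-2$.
- *Appending without increasing $a_v$.* Entry $a_v+1$ is wrong although it follows the protocol. Hence some neighbor has $a_u\le a_v-1$. Since $L_u\ge L_v$, again $\phi_u\le\phi_v-2$.
- *Waiting with $a_v=L_v$.* Some neighbor has $\phi_u\le L_u\le\phi_v-1$.
- *Waiting with $a_v<L_v$.* Consistency gives a neighbor with $a_u\le a_v-1$ and $L_u\ge L_v-1$. Then $\phi_u\le\phi_v-1$.

Each case gives (9).

*Tracing a failure backward.* Suppose $a_v(T)<T/2$, and walk back from $(v,T)$ to time zero. If the current node decodes correctly at the current step $t$, move to a minimizer in (9) at time $t-1$. Otherwise, its decoding on some incoming edge first errs at a step $t-l$ with $l\ge1$. In that case, stay at the node and jump to time $t-l$. At least $l/4$ of the symbols on that edge at steps $t-l,\dots,t-1$ were corrupted.

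These intervals are disjoint. If their total length is $\Lambda$, then $T/2>\phi_v(T)\ge T-2\Lambda$, so $\Lambda>T/4$. Hence there are nodes $v_1,\dots,v_T$, consecutive ones equal or adjacent, and an incoming edge at each $v_t$, such that for more than $T/16$ values of $t$ the symbol on the $t$th edge at step $t$ is corrupted.

Under (n1), the expected total number of corrupted symbols is at most $2JTq$, and Markov's inequality gives the bound in (a). Under (n2), there are at most $J(H+1)12^T$ such edge sequences. Each has that many corruptions with probability at most $2^Tq^{T/16}\le24^{-T}$, which gives the bound in (b).

Outside these events, every list begins with $\lfloor T/2\rfloor$ correct entries. Each sensor reads its leaf's incoming bits from the list of the leaf's parent, which it hosts. ∎

### E. Proof of Proposition 1

By (a2), $F-F(\hat s)$ has a positive minimum on every sphere about $\hat s$, and grows at least linearly outside that sphere. Consequently, $F(s)\to F(\hat s)$ implies $s\to\hat s$, and $\{F\le m\}$ has radius $O(m)$. For large $m$, this set contains $\mathbb B$ and lies in $m^2\mathbb B$. Moreover, $(F(\hat s)-m)/(3m/2)\to-2/3$. The initial frame is therefore $m^2$-valid for all large $m$.

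For a fixed network and dimension, step 2 takes a number of rounds polynomial in $m$, which is $o(T_m)$. Suppose each repetition in step 3 takes $R$ rounds and multiplies the scale by $\theta$.

In a large network, $192p\le H^{1/(4p)}$. Hence $\theta\le1/2$, $M\le(192p/\theta)^p\le\sqrt H$, $\rho/\varepsilon\le H$ and $p\le H^{1/4}$. By (3), $R=O(D+p\ln J)$, while $\ln(1/\theta)=\ln H/(4p)$. In any other network, $R\le(2p)^{O(1)}H$, $\theta=1/2$ and $\ln H\le4p\ln(192p)$.

In both cases, for a suitable $C_0$, the ratio $\Gamma:=\ln(1/\theta)/R$ is at least an absolute constant times $\gamma_0/c_0$. Also, $\gamma_0/c_0$ is bounded by an absolute constant.

Let $c^{(m)}$ be the last center in the noiseless execution of epoch $m$. It is deterministic, and Lemma 3 gives
$$F(c^{(m)})-F(\hat s)\le\tfrac{3m}2\exp\big(-(1-o(1))\,\Gamma T_m/2\big). \tag{10}$$
Thus $c^{(m)}\to\hat s$, and the projection eventually leaves it unchanged.

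By Lemma 4, epoch $m$ fails with probability $\pi_m=O(m^{-2})$ in case (a), and $\pi_m\le J(H+1)2^{-T_m}$ in case (b). Both sequences are summable, so almost surely only finitely many epochs fail.

The output of epoch $m$ is used for $2^{m+1}\le k<2^{m+2}$. For these $k$ we have $T_m\ge k/(4b_0n_m)-1$ and $m\le\log_2k$. In addition, $n_0=O(1/\min\{1,\nu\})$. For a small enough absolute $c_0$, (10) now gives both almost sure bounds.

Finally, the projection ensures that
$$\mathrm{mse}(k)\le\|c^{(m)}-\hat s\|^2+\pi_m(\sqrt m+\|\hat s\|)^2\longrightarrow0 .$$
Under the growth condition, the first term is eventually at most $1/\mu$ times the right side of (10). In case (b), the second term is $O(m2^{-T_m})$. For a small enough absolute $c_0$, both are $o(e^{-\gamma k})$. ∎

### F. Proof of Proposition 2

Label two sensors at distance $D$ as 1 and 2, and give all other sensors constant costs. Set
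$$I_0=\Delta D\nu/2,\qquad N=\big\lceil(11(I_0+1))^{1/p}\big\rceil,\qquad M=N^p .$$

**Step 1: The instances.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/2]$ and zero on $[1,\infty)$. The Hessian of $y\mapsto2z^Ty\,\chi(\|y\|)$ has operator norm at most an absolute constant times $\|z\|$, in every dimension. Choose an absolute $\beta\in(0,1/4]$ such that this norm is at most $1/2$ whenever $\|z\|\le\beta$.

Put $u=\beta/(8N)$. By a volume argument, $\beta\mathbb B$ contains points $z_1,\dots,z_M$ at pairwise distance at least $8u$. For finite words $w$ over $\{1,\dots,M\}$, define
$$c_\emptyset=0,\qquad c_{wi}=c_w+u^{|w|}z_i,\qquad U_w=c_w+u^{|w|}\mathbb B .$$
Each $U_{wi}$ lies in the concentric ball of half the radius of $U_w$. Sibling balls at level $l$ are at least $6u^l$ apart. Hence any two distinct balls at level $n$ are at least $6u^n$ apart.

Give each word an independent uniform pointer $\pi(w)\in\{1,\dots,M\}$. With $y=(s-c_w)/u^{|w|}$, let
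$$\psi_w(s)=-2u^{2|w|}\,z_{\pi(w)}^Ty\,\chi(\|y\|),$$
$$f_1(s)=\tfrac12\|s\|^2+\sum_{|w|\text{ even}}\psi_w(s),\qquad f_2(s)=\tfrac12\|s\|^2+\sum_{|w|\text{ odd}}\psi_w(s).$$
At each level the supports are disjoint, so the series and their gradients converge uniformly. The Hessian of $\psi_w$ vanishes outside the annulus $1/2<\|y\|<1$, and these annuli are pairwise disjoint over all words. Every truncation of $f_j$ therefore has Hessian between $\frac12I$ and $\frac32I$, so the instance is regular.

Up to a constant, $f_j$ is a negative log-likelihood. Indeed, take $x_j=s+n_j$ with noise density proportional to $e^{-f_j(-n_j)}$, and let the observation be $x_j=0$.

Define the *true path* by $w_0=\emptyset$ and $w_{l+1}=w_l\pi(w_l)$. At the point $\sum_{l\ge0}u^lz_{\pi(w_l)}$, the gradient of $\psi_{w_l}$ is $-2u^lz_{\pi(w_l)}$, and the gradients of all other $\psi_w$ vanish. This point is therefore $\hat s$, and it lies in every $U_{w_l}$.

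Since $F$ is 1-strongly convex, $F(s)-F(\hat s)\le u^{2n}$ implies $\|s-\hat s\|<2u^n$. Such an $s$ identifies $w_n$ as the label of the nearest ball at level $n$.

**Step 2: Blocks of $D$ slots.** Fix $t\ge1$, $k=tD$ and $n=3t+1$. Say that sensor 1 owns the even-length words shorter than $n$, and sensor 2 owns the odd-length ones. Let $X_j$ collect the pointers of the words owned by sensor $j$.

Let $\Pi_0$ consist of all remaining pointers, all random seeds, and the noise on all links that do not leave sensor 1 or 2. Let $Y_j^i$ collect the signals received on the links leaving sensor $j$ in slots $(i-1)D+1,\dots,iD$. Define
$$\Pi_i=(\Pi_{i-1},Y_1^i,Z_1^i,Y_2^i,Z_2^i),$$
where the label $Z_j^i$ is a function of $(X_j,\Pi_{i-1},Y_j^i)$ specified in Step 3. The labels serve only the analysis.

A signal sent by one of the two sensors cannot affect the other's transmissions until $D$ slots later. Each transmission of sensor $j$ in block $i$ is thus determined by $X_j$, $\Pi_{i-1}$ and the earlier part of $Y_j^i$. By induction, the triples $(X_j,Y_j^i,Z_j^i)$, $j=1,2$, are independent given $\Pi_{i-1}$, and $X_1,X_2$ are independent given $\Pi_i$.

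Compare the law of $Y_j^i$ with that of pure noise. Each of at most $\Delta D$ link uses contributes relative entropy at most $P/(2\sigma^2)$, so
$$I(X_j;Y_j^i\mid\Pi_{i-1})\le I_0. \tag{11}$$

**Step 3: Restoring density.** We maintain sets of *exposed* words, initially empty. After block $i$, these sets and their pointers are determined by $\Pi_i$. We also maintain, for every set $S$ of unexposed words owned by $j$ and every assignment $\alpha$,
$$\Pr\{X_j|_S=\alpha\mid\Pi_i\}\le(e/M)^{|S|}. \tag{12}$$
This holds for $i=0$. To restore it after block $i$, we use the partition of [18].

Let $\mu$ be the law of $X_j$ given $(\Pi_{i-1},Y_j^i)$, and let $\Omega_1$ be its finite support. While $\Omega_l$ is nonempty, choose an inclusion-maximal set $S_l$ of unexposed words, possibly empty, that has an assignment $\alpha_l$ with
$$\mu(X_j|_{S_l}=\alpha_l\mid\Omega_l)\ge(e/M)^{|S_l|}.$$
Put $C_l=\Omega_l\cap\{X_j|_{S_l}=\alpha_l\}$ and $\Omega_{l+1}=\Omega_l\setminus C_l$. The label $Z_j^i$ is the index $l$ with $X_j\in C_l$, and we expose the words in $S_j^i:=S_l$. Maximality gives (12).

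Since $\mu(C_l)\ge(e/M)^{|S_l|}\mu(\Omega_l)$, the entropy of the label under $\mu$ is at most
$$(\ln M-1)\,\mathbb E_\mu|S_j^i|+\sum_l\mu(C_l)\ln\frac1{\mu(\Omega_l)} .$$
The last sum is at most $\int_0^1\ln(1/x)\,dx=1$.

Let $E_j=\sum_{i\le t}\mathbb E|S_j^i|$. Given $\Pi_0$, the vector $X_j$ is uniform, whereas $\Pi_t$ fixes its exposed coordinates. The chain rule and (11) give
$$E_j\ln M\le I(X_j;\Pi_t\mid\Pi_0)\le t(I_0+1)+(\ln M-1)E_j .$$
Hence
$$E_j\le t(I_0+1). \tag{13}$$

**Step 4: Progress along the true path.** Let $R_i$ be one plus the largest length of an exposed word on the true path after block $i$, with $R_i=0$ if there is none. For $v\in S_j^i$, let $a(v)$ count the proper prefixes of $v$ that belong to the other sensor and were unexposed before block $i$.

Suppose $R_i>R_{i-1}$, and let $v$ be the newly exposed true-path word of length $R_i-1$. Its prefixes of lengths $R_{i-1},\dots,R_i-2$ were unexposed. Ownership alternates among them, and the longest belongs to the other sensor. Therefore $R_i-R_{i-1}\le1+2a(v)$.

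Given $\Pi_{i-1}$, the set $S_j^i$ is independent of the other sensor's pointers. By (12), conditionally on $\Pi_{i-1}$ and $S_j^i$, a word $v\in S_j^i$ lies on the true path with probability at most $(e/M)^{a(v)}$. Since $e/M<1/2$, we have $a(e/M)^a\le e/M$ for all integers $a\ge0$. Summing over the newly exposed words gives
$$\mathbb E[R_i-R_{i-1}]\le1+\frac{2e}M\,\mathbb E\big(|S_1^i|+|S_2^i|\big).$$
By (13) and $M\ge11(I_0+1)$, it follows that $\mathbb ER_t\le2t$. Thus $\Pr\{R_t\ge n-1\}\le2/3$.

The estimate $s_1(k)$ is a function of $(X_1,\Pi_t)$, and so is the guess of $w_n$ that it yields in Step 1. If the guess is correct and $R_t\le n-2$, then the guess has an unexposed proper prefix owned by sensor 2. It must predict the pointer of the shortest such prefix correctly. By conditional independence and (12), this has probability at most $e/M<1/4$. Averaged over the instances,
$$\Pr\{\mathrm{gap}(tD)\le u^{6t+2}\}\le\tfrac23+\tfrac14=\tfrac{11}{12}\qquad\text{for every }t\ge1. \tag{14}$$

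Let $\gamma>6\ln(1/u)/D$. If $\Pr\{\mathrm{gap}(k)\le e^{-\gamma k}\}\to1$ on every instance, dominated convergence contradicts (14). Finally,
$$\ln(1/u)\le\ln(16/\beta)+p^{-1}\ln\big(11(I_0+1)\big),$$
which gives (6). ∎
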